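# Optimal Pattern Capacity of Perceptrons of Any Fixed Order for Sparse Discrimination

Claude

*Autonomous unpublished manuscript*

We determine how reliably a perceptron of fixed order $k$, which weights products of up to $k$ distinct inputs, can recognize noisy copies of $q\sim N^\beta$ selected stimuli while rejecting stimuli it has never seen. Stimuli and noise are Gaussian, and $N$ is the number of inputs. When the false-positive and false-negative capacities grow on the same exponential scale, we find the optimal trade-off between their leading exponents, over all choices of weights, for every $\beta>0$ apart from at most three crossover values. The capacities are exponential in $N^k/q$ for $k-1<\beta<k$, exponential in $N$ for $\beta<k-1$, and zero for $\beta>k$. For $k=1$, this proves that the bounds of Itskov and Abbott are optimal to leading order. We also lower the limiting exponent of their correction term from $\max(3/4-\beta,0)$ to $\max(1/2-\beta,0)$.

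---

Neurons at late stages of a sensory pathway often fire for a small set of stimuli and remain silent for almost everything else. The Kenyon cells of insects are a well-studied example [1]. Itskov and Abbott [2] showed that one linear threshold unit can behave in this way. If it has $N$ inputs and is tuned to $q\sim N^\beta$ Gaussian stimuli, with $\beta<1$, then the number of other stimuli it can reject and the number of noisy repetitions it can recognize are both exponential in $N/q$. Their result is a lower bound for one choice of weights, and it is confined to linear summation and sublinear $q$. Here we obtain matching upper and lower bounds for units of every fixed order, which allows $q$ to grow as a higher power of $N$.

A perceptron of order $k$, or sigma-pi unit, models a neuron whose inputs interact multiplicatively on its dendrites [3]. For $S\subset\{1,\ldots,N\}$, write $u_S=\prod_{j\in S}u_j$. The unit responds to the input vector $u$ when

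$$f(u)=\sum_{1\le |S|\le k}w_Su_S\ \ge\ \theta. \tag{1}$$

The ordinary perceptron is the case $k=1$.

Classical capacity theory asks how many listed patterns such a unit can separate [4], and the recent solution of the ellipsoid fitting problem also concerns listed points [5]. Stochastic separation theorems [6] do treat exponentially many distractors, chiefly with linear discriminants. The work closest to ours uses Hebbian weights. These give higher-order associative memories a storage scale of $N^{k-1}$ [7]. For $k=2$, they give familiarity detectors whose signal-to-noise ratio has been computed and optimized over local learning rules [8], and error bounds exponential in $N^2/q$ are known for binary patterns [9]. We borrow this construction and find its error exponents. Our main contribution, which to our knowledge is new, is the proof that no other weights do better.

We keep the statistical framework of Ref. [2]. The selected stimuli $\xi^1,\ldots,\xi^q$ and all nonselected stimuli are independent standard Gaussian vectors in $\mathbb R^N$. A repetition of $\xi^i$ produces the input $\xi^i+\eta$, where $\eta$ has independent centered Gaussian components of variance $\sigma^2$. The weights and threshold may depend in any way on the selected stimuli. Given these, the single-trial error probabilities are

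$$p_{\rm fp}=P_u[f(u)\ge\theta],\qquad p_{\rm fn}=\max_i P_\eta[f(\xi^i+\eta)<\theta].$$

Averaging over $i$ instead would change $p_{\rm fn}$ by at most a factor $q$, which does not affect the exponents. For $r$ nonselected stimuli and $s$ repetitions, the error probabilities are $P^{(r)}_{\rm fp}=1-(1-p_{\rm fp})^r$ and $P^{(s)}_{\rm fn}=1-(1-p_{\rm fn})^s$. We call $(r,s)$ *attainable* if some rule for choosing the unit makes the averages $\langle P^{(r)}_{\rm fp}\rangle$ and $\langle P^{(s)}_{\rm fn}\rangle$ over the selected stimuli vanish as $N\to\infty$. The notation $q\sim N^\beta$ means $\ln q/\ln N\to\beta$.

To state the result, fix $k\ge1$ and positive constants $\sigma,\beta,a,b$, and set

$$D=\binom Nk,\qquad L=\min(D/q,\,N),\qquad \sigma_k^2=(1+\sigma^2)^k-1 .$$

We ask for a unit with

$$p_{\rm fp}\le e^{-a^2L/2}\quad\text{and}\quad p_{\rm fn}\le e^{-b^2L/2}. \tag{2}$$

There are three regimes, in which we define

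$$A(b)=\begin{cases}1-\sigma_kb, & \text{I: } k-1<\beta<k,\\[2pt] 1-\sigma b, & \text{II: } k \text{ even and } \beta<k-1,\ \text{or } k \text{ odd and }\beta<k-2,\\[2pt] \displaystyle\min_{x^2+y^2\le\sigma^2b^2}\big[(1-x)^k-y^k\big]^{1/k}, & \text{III: } k\ge3 \text{ odd and } k-2<\beta<k-1.\end{cases} \tag{3}$$

The root in the last line is the real one. For large $N$, we have $L=D/q$ in regime I and $L=N$ in the other two.

Our main result is the following. *In each regime, the probability that some perceptron of order $k$ satisfies (2) tends to 1 if $a<A(b)$ and to 0 if $a>A(b)$. If $\beta>k$, then with probability tending to 1 every such perceptron has $\max(p_{\rm fp},p_{\rm fn})\ge c_k$, for a constant $c_k>0$.*

Because $A$ is continuous, this determines the capacities. The pair given by $\ln r=a^2L/2$ and $\ln s=b^2L/2$ is attainable if $a<A(b)$. If $a>A(b)$, every rule has $\liminf(\langle P^{(r)}_{\rm fp}\rangle+\langle P^{(s)}_{\rm fn}\rangle)\ge1$. In regime I, for example, the boundary is

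$$\ln r\simeq\frac{(1-\kappa)^2}{2q}\binom Nk,\qquad \ln s\simeq\frac{\kappa^2}{2q\,[(1+\sigma^2)^k-1]}\binom Nk,\qquad 0<\kappa<1. \tag{4}$$

For $k=1$ and $0<\beta<1$, an elementary argument locates the boundary more precisely. Fix $0<\kappa<1$ and consider

$$\ln r=\frac{(1-\kappa)^2N}{2q}\mp N^\delta,\qquad \ln s=\frac{\kappa^2N}{2q\sigma^2}\mp N^\delta. \tag{5}$$

*For $\max(1/2-\beta,0)<\delta<1-\beta$, this pair is attainable with the minus signs and unattainable with the plus signs.* Reference [2] proves the first assertion for $\delta>\max(3/4-\beta,0)$.

To see this, let $Q$ be the standard Gaussian tail function, so that $\ln Q(t)=-t^2/2+O(\ln t)$ for large $t$. The unit constructed in Ref. [2] has $p_{\rm fp}=Q((1-\kappa)d)$ and $p_{\rm fn}=Q(\kappa d/\sigma)$, where $qd^2$ is distributed as $\chi^2_{N-q+1}$. Conversely, any unit vector $w$ has $\min_iw\cdot\xi^i\le\bar d$, where $\bar d=|q^{-1}\sum_i\xi^i|$ and $q\bar d^2$ is distributed as $\chi^2_N$. For every threshold, therefore, either $p_{\rm fp}\ge Q((1-\kappa)\bar d)$ or $p_{\rm fn}\ge Q(\kappa\bar d/\sigma)$. Both $d^2$ and $\bar d^2$ equal $N/q+O(1+\sqrt N/q)$ in probability, which proves the two assertions. The value $1/2$ cannot be lowered. If $0<\delta<1/2-\beta$, the central limit theorem puts $\bar d^2$ below $N/q$ by any fixed multiple of $N^\delta$ with probability tending to $1/2$, so even the minus signs are unattainable.

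For $k\ge2$, we cannot simply replace $N$ by $D$ in this argument, because $f(u)$ need not have Gaussian tails. For instance, the second-order function $[|u|^2-(\sum_ju_j)^2]/N$ has variance close to 2, yet the probability that it exceeds 2 is exponentially small in $N$. We must show that such light tails cannot be exploited.

Below, $c$ and $C$ are positive constants that may change from line to line but depend neither on $N$ nor on the weights. "With high probability" means with probability tending to 1 over the selected stimuli. We write $E$ for expectation and $\|g\|_p=(E|g|^p)^{1/p}$. In all three regimes $L$ grows as a power of $N$, so $L\gg\ln q$.

We need some standard properties of a nonzero polynomial $g$ of degree at most $n$ in standard Gaussian variables. Hypercontractivity [10] states that $\|g\|_{p'}\le C(p'/p)^{n/2}\|g\|_p$ for $p'\ge p\ge2$. It implies, with constants depending only on $n$,

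$$E\exp\big[c\,(|g|/\|g\|_2)^{2/n}\big]\le2, \tag{6a}$$

$$P\big[g\ge Eg+c\sqrt{{\rm Var}\,g}\,\big]\ge c, \tag{6b}$$

$$P\big[|g|\ge\|g\|_p/2\big]\ge e^{-Cp}\qquad(p\ge2). \tag{6c}$$

The first follows by expanding the exponential. For the second, a centered $g$ has $Eg_+=\|g\|_1/2\ge c\|g\|_2$ by Hölder's inequality, and we apply the Paley-Zygmund inequality to $g_+$. The third is the Paley-Zygmund inequality for $|g|^p$.

We also use a bound on the Euclidean norm of the tensor of $j$th derivatives,

$$\big\|\,|\nabla^jg|\,\big\|_p\le Cp^{-1/2}\|g\|_p\qquad(j\ge1,\ p\ge2), \tag{7}$$

which comes from the rotation argument of Maurey and Pisier (see [11]). For independent Gaussian vectors $z,z'$, the function $g(z\cos t+z'\sin t)$ is a trigonometric polynomial in $t$. Its derivative at zero is a fixed linear combination of $2n+1$ of its values, each distributed as $g$. Hence $\|z'\cdot\nabla g(z)\|_p\le C\|g\|_p$. Iteration bounds the contraction of $\nabla^jg$ with $j$ independent Gaussian vectors. Integrating out one of them produces a factor of at least $c\sqrt p$, and Jensen's inequality removes the others.

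We first construct a unit satisfying (2) when $a<A(b)$. Its input is the Hebbian function

$$F(u)=\frac1D\sum_{i=1}^qK(\xi^i,u),\qquad K(u,u')=\sum_{|S|=k}u_Su'_S. \tag{8}$$

For fixed $u,u'$, we have $EK(\xi^i,u)=0$ and $EK(\xi^i,u)K(\xi^i,u')=K(u,u')$. Bounding the terms of $(u\cdot u')^k$ that contain a repeated index gives

$$\big|k!\,K(u,u')-(u\cdot u')^k\big|\le\binom k2\max_j|u_ju'_j|\,(|u||u'|)^{k-1}. \tag{9}$$

In regime I, where $L=o(N)$, let $Y_i$ be at most $q$ independent centered Gaussian polynomials of degree at most $k$ and variance at most $\nu/D$. For fixed $\nu,t>0$, we claim that

$$P\Big[\sum_iY_i\ge t\Big]\le\exp\Big[-(1-o(1))\frac{t^2L}{2\nu}\Big]. \tag{10}$$

For $k=1$ the sum is Gaussian. For $k\ge2$ we use the usual truncation method [12]. By (6a), $Ee^{cN|Y_i|^{2/k}}\le2$, so the probability that some $Y_i$ exceeds 1 is at most $2qe^{-cN}$. Put $\lambda=tL/\nu=o(N)$. On the event $Y_i\le1$, we have $\lambda Y_i\le o(N)|Y_i|^{2/k}$. Taylor's formula and the Cauchy-Schwarz inequality then give

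$$E[e^{\lambda Y_i};\,Y_i\le1]\le1+\frac{\lambda^2\nu}{2D}+\frac{C\lambda^3}{D^{3/2}}.$$

Because $\lambda=o(\sqrt D)$, Chernoff's bound proves (10).

Choose $a<\theta<1-\sigma_kb$ and a small constant $\mu>0$. Let $u$ be a nonselected stimulus and $u'=\xi^1+\eta$. By (9) and Bernstein's inequality, outside an event of probability $Ce^{-cN}$, the ratios $K(u,u)/D$, $K(\xi^1,\xi^1)/D$, and $K(\xi^1,u')/D$ are within $\mu$ of 1, and $K(u',u')/D$ is within $\mu$ of $(1+\sigma^2)^k$. We apply (10) conditionally on $u$, on $\xi^1$, and on $(\xi^1,\eta)$, separating the term $i=1$ in the last two cases. This yields

$$\begin{aligned}P[F(u)\ge\theta]&\le\exp\Big[-(1-o(1))\frac{\theta^2L}{2(1+\mu)}\Big],\\ P[F(\xi^1)<1-2\mu]&\le e^{-cL},\\ P[F(\xi^1)-F(u')>1-\theta-2\mu]&\le\exp\Big[-(1-o(1))\frac{(1-\theta-4\mu)^2L}{2(\sigma_k^2+4\mu)}\Big].\end{aligned}$$

These probabilities include the average over the selected stimuli. The second line shows that, with high probability, $F(\xi^i)\ge1-2\mu$ for all $i$. For small $\mu$, the other two decay at rates strictly greater than those in (2). Markov's inequality and a union bound over the $q$ stimuli therefore establish (2) with high probability.

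In regimes II and III, we have $q=o(N^{k-1})$. For odd $k$ in regime II we use a unit of order $k-1$, so we may assume that $k$ is even in that regime. Choose $a'>a$ and $b'>b$ with $a'<A(b')$, and put $B=a^2+b^2$. With high probability, $\xi^i\cdot\xi^l/N=\delta_{il}+o(1)$ uniformly in $i,l$, and all $|\xi^i_j|\le\ln N$. For a large constant $R$, nonselected and noisy selected inputs leave the ball $|u|\le R\sqrt N$ with probability at most $e^{-BN}$. Uniformly on this ball, (9) gives

$$Y_i\equiv K(\xi^i,u)/D=t_i(u)^k+o(1),\qquad t_i(u)=\xi^i\cdot u/N.$$

Suppose first that $k\ge3$. We show that the small terms of $F$ are negligible. Fix $u$ in the ball, regard the stimuli as unconditioned Gaussian vectors, and let $\hat Y_i=Y_i\mathbf 1\{|Y_i|\le\tau\}$. For $\lambda=\pm BN/\mu$, we have $|\lambda\hat Y_i|\le(B/\mu)\tau^{1-2/k}N|Y_i|^{2/k}$. If the constant $\tau$ is small enough, (6a) gives $|E\hat Y_i|\le Ce^{-cN}$ and $Ee^{\lambda\hat Y_i}\le1+CN^2/D$. Since $qN^2/D=o(N)$,

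$$P\Big[\Big|\sum_i\hat Y_i\Big|>\mu\Big]\le e^{-BN+o(N)}.$$

For $u=\xi^1+\eta$, the same bound applies to the sum over $i\ne1$, and similarly for the other selected stimuli. By Markov's inequality, with high probability these exceptions contribute at most $e^{-3BN/4}$ to each error probability.

The indices with $|Y_i|>\tau$ are bounded in number. Indeed, each has $|t_i(u)|^k\ge\tau/2$, while near orthogonality gives $\sum_{i\in I}t_i(u)^2\le(1+o(1))R^2$ for every set $I$ of bounded size. There are only polynomially many such sets. For each of them and a standard Gaussian $u$, the vector $(t_i(u))_{i\in I}$ is Gaussian with covariance of norm $(1+o(1))/N$. Thus, except with probability $e^{-a'^2N/2+o(N)}$, all these sets satisfy $\sum_{i\in I}t_i(u)^2\le a'^2$. Outside the exceptional events,

$$F(u)\le a'^k+\mu+o(1).$$

Likewise, except with probability $e^{-b'^2N/2+o(N)}$, all these sets satisfy $\sum_{i\in I}t_i(\eta)^2\le\sigma^2b'^2$. Let $I$ consist of the index 1 and the indices of the large terms at $\xi^1+\eta$. Put $x=-t_1(\eta)$ and $y=[\sum_{i\in I\setminus\{1\}}t_i(\eta)^2]^{1/2}$. Then

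$$F(\xi^1+\eta)\ge(1-x)^k-y^k-\mu-o(1),$$

and the term $y^k$ can be omitted when $k$ is even. In both cases, $F(\xi^1+\eta)\ge A(b')^k-\mu-o(1)$. A threshold strictly between $a'^k$ and $A(b')^k$, with $\mu$ small, gives (2).

For $k=2$, direct expansion gives $F(u)=\frac N{N-1}\sum_it_i(u)^2+O(q\ln^2N/N)$ on the ball. Because $q=o(N)$, the full matrix $\xi^i\cdot\xi^l/N$ has norm $1+o(1)$ with high probability, and $P[\chi^2_q\ge tN]=e^{-tN/2+o(N)}$ for fixed $t>0$. The false-positive estimate therefore holds with $I=\{1,\ldots,q\}$. The false-negative estimate follows from $F\ge t_1^2-o(1)$. This completes the construction.

We next show that no unit satisfies (2) when $a>A(b)$. Every high-probability event used below depends only on the selected stimuli, so the argument applies to all units at once. Suppose that $(f,\theta)$ satisfies (2), and define

$$m_S=\frac1q\sum_i\xi^i_S\quad(1\le|S|\le k),\qquad M=w\cdot m=\frac1q\sum_if(\xi^i).$$

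Each $m_S$ has mean square $1/q$. Because $f$ contains only products of distinct inputs, adding independent centered noise to its argument does not change its mean. Thus $f(u)$ has mean 0 and variance $|w|^2$, while $f(\xi^i+\eta)$ has mean $f(\xi^i)$. By (6b), as soon as both error probabilities are below a constant $c_k$,

$$c|w|<\theta\le\min_if(\xi^i)\le M. \tag{11}$$

In particular, $M>0$. If $\beta>k$, then $|m|\to0$ in probability and (11) is impossible. This proves the assertion for $\beta>k$.

Our tool for the three regimes is a discrete form of the Cameron-Martin-Girsanov change of measure. Let $z$ be standard Gaussian, and let $v(z)$ be a polynomial vector field of bounded degree in which $v_j$ depends only on $z_1,\ldots,z_{j-1}$. The map $z\mapsto z+v$ is a bijection with unit Jacobian. Hence $Eh(z)=E[h(z+v)e^{-\ell}]$ for bounded $h$, where $\ell=z\cdot v+|v|^2/2$. For any polynomial $g$ of bounded degree and any $t$, applying (6b) to $g(z+v)$ gives

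$$P\big[g(z)\ge Eg(z+v)\big]\ge\big(c-P[\ell>t]\big)e^{-t}. \tag{12}$$

When $L=N$, we take $v$ constant and $t=|v|^2/2+C|v|$, and apply (12) to $f(z)$ and to $-f(\xi^i+\sigma z)$. For any fixed $0<a'<a$ and $0<b'<b$, comparison with (2) shows that, for large $N$,

$$f(v)<\theta\ \text{ if }|v|\le a'\sqrt N,\qquad f(\xi^i+v)\ge\theta\ \text{ if }|v|\le\sigma b'\sqrt N. \tag{13}$$

If $a+\sigma b>1$, we can choose $a',b'$ so that the ball about the origin meets the ball about $\xi^1$, because $|\xi^1|=(1+o(1))\sqrt N$. This contradiction settles regime II.

In regimes I and III, we need to strengthen (11) to

$$|w|\le CM/\sqrt L. \tag{14}$$

The reason this holds is that rare false positives limit the upper tail of $f$, rare false negatives limit its lower tail, and a polynomial cannot have two light tails. To make this precise, write

$$\bar f(v)\equiv\frac1q\sum_if(\xi^i+v)=M+f(v)+h(v),\qquad h(v)=\sum_{1\le|T|<k}m_T\,[\partial_Tf(v)-\partial_Tf(0)],$$

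where $\partial_T=\prod_{j\in T}\partial_j$. Let $\zeta$ have independent centered Gaussian components of variance $\min(1,\sigma^2)$. Both $u$ and $\eta$ can be produced by adding independent noise to $\zeta$. Applying (6b) conditionally on $\zeta$ gives

$$P[f(\zeta)\ge\theta]\le Cp_{\rm fp},\qquad P[\bar f(\zeta)<\theta]\le CP[\bar f(\eta)<\theta]\le Cq\,p_{\rm fn}.$$

Since $0<\theta\le M$, it follows that $|f(\zeta)|\le M+|h(\zeta)|$ outside an event of probability $e^{-c_1L}$.

Now take norms with respect to $\zeta$, and let $p=c_2L$. In both regimes $N^{k-1}/q=o(L)$, so $\sum_{|T|<k}m_T^2=o(p)$ with high probability. The Cauchy-Schwarz inequality, Eq. (7), and the identity $\partial_Tf(0)=E\partial_Tf(\zeta)$ give $\|h\|_p\le o(1)\|f\|_p$, uniformly in $f$. Therefore $P[|h|>\|f\|_p/4]\le[o(1)]^p$.

For small $c_2$, the probability $e^{-Cp}$ in (6c) exceeds the sum of these two exceptional probabilities. At some point $\zeta$ we thus have $\|f\|_p/2\le|f(\zeta)|\le M+\|f\|_p/4$, so $\|f\|_p\le4M$. A second use of (7) gives $|w|\le C\|\,|\nabla f|\,\|_2\le Cp^{-1/2}\|f\|_p$, which proves (14).

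In regime III, the condition $a>A(b)$ lets us choose $0<t<a$ and $x^2+y^2<\sigma^2b^2$ such that $\gamma=t^k+y^k-(1-x)^k>0$. By (13) and near orthogonality,

$$f\big((1-x)\xi^i-y\xi^l\big)-f(t\xi^i)>0\qquad\text{for all }i\ne l.$$

Average this over ordered pairs and expand the products. For $|S|=k$, the terms involving a single stimulus contribute $-\gamma w_Sm_S$, because $k$ is odd. For $|S|<k$, they contribute bounded multiples of $w_Sm_S$. The remaining terms contain pair averages of $\xi^i_T\xi^l_{S\setminus T}$, with $\emptyset\ne T\subsetneq S$, and each such average has mean square $1/[q(q-1)]$. Consequently,

$$0<-\gamma M+w\cdot\mathcal E,\qquad E|\mathcal E|^2\le C\Big(\frac{N^{k-1}}q+\frac{N^k}{q^2}\Big)=o(N),$$

where $\mathcal E$ does not depend on the unit, and we used $\beta>k-2$ and $k\ge3$. By (14), $w\cdot\mathcal E=o(M)$ with high probability. This contradiction settles regime III.

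In regime I, we use a displacement that follows the gradient of the Hebbian function one coordinate at a time. Fix $\alpha\in\{0,1\}$, $\rho>0$, and a real constant $\lambda$. For a given $i$, let $u=\alpha\xi^i+\rho z$, and let $u^{[j]}$ be the same vector with $z_j,\ldots,z_N$ replaced by zero. Leaving the dependence on $i$ implicit, define

$$v=\sum_{l\ne i}v^l,\qquad v^l_j=\frac{\lambda\rho}q\sum_{|S|=k,\ S\ni j}\xi^l_S\,u^{[j]}_{S\setminus j}. \tag{15}$$

This field has the form required for (12). For $|S|=k$, summing a geometric series over the rank of $j$ in $S$ gives

$$\rho^2\sum_{j\in S}E\big(u^{[j]}_{S\setminus j}\big)^2=\rho^2\sum_{j\in S}E\,u^{[j]}_{S\setminus j}u_{S\setminus j}=(\alpha+\rho^2)^k-\alpha\equiv\Gamma. \tag{16}$$

We will establish two estimates. The first bounds the cost of the displacement. For each fixed $\mu>0$, with high probability and uniformly in $i$,

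$$P_z\big[\ell>(\lambda^2\Gamma/2+\mu)L\big]=o(1). \tag{17}$$

The second gives its effect on all products with $1\le|S|\le k$:

$$\frac1q\sum_iE_z(u+\rho v)_S=(\alpha+\lambda\Gamma)m_S+\mathcal E_S,\qquad E|\mathcal E|^2=o(L). \tag{18}$$

These estimates finish the proof. If $a+\sigma_kb>1$, choose $0<a'<a$ and $0<b'<b$ with $a'+\sigma_kb'>1$. For $(\alpha,\rho,\lambda)=(0,1,a')$, we have $\Gamma=1$, and (2), (12), and (17) force $E_zf(u+\rho v)<\theta$ for every $i$. For $(\alpha,\rho,\lambda)=(1,\sigma,-b'/\sigma_k)$, we have $\Gamma=\sigma_k^2$, and they force $E_zf(u+\rho v)\ge\theta$ for every $i$. Averaging over $i$ and using (18) and (14), we obtain

$$a'M-o(M)<\theta\le(1-\sigma_kb')M+o(M),$$

which is impossible because $M>0$.

To verify the estimates, put $\epsilon^2=N^{k-1}/q$, which tends to zero. Orthogonality of monomials and hypercontractivity give, for each fixed $p$,

$$\|v^l_j\|_p\le C\epsilon/\sqrt q,\qquad\|v_j\|_p\le C\epsilon, \tag{19}$$

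where the norms are over $z$ and all the stimuli.

For (17), condition on $\xi^i$ and $z$. The vectors $v^l$ are then independent and centered, with covariance

$$\Sigma_{jj'}=\Big(\frac{\lambda\rho}q\Big)^2\sum_{|S|=k,\ S\ni j,j'}u^{[j]}_{S\setminus j}\,u^{[j']}_{S\setminus j'}.$$

The conditional mean of $|v|^2$ is $(q-1)\,{\rm tr}\,\Sigma$, whose expectation is $(1-1/q)\lambda^2\Gamma L$ by (16). It is $O(1/q)$ times a sum of $O(N^k)$ terms of bounded variance, each correlated with $O(N^{k-1})$ others, so its variance is $O(L^2/N)$.

The expected conditional variance of $|v|^2$ is at most $qE|v^l|^4+2q^2E\sum_{j,j'}\Sigma_{jj'}^2$. The first term is $O(L^2/q)$ by (19). The second is $O(L^2/N)$, because $\Sigma_{jj'}$ contains $O(N^{k-1})$ terms for $j=j'$ and $O(N^{k-2})$ otherwise. Finally, $z\cdot v$ is a sum of martingale differences, with variance $E|v|^2=O(L)$.

Thus $\ell$ is a Gaussian polynomial of bounded degree, with mean at most $\lambda^2\Gamma L/2$ and standard deviation $O(LN^{-c})$. By (6a), the event in (17) has overall probability smaller than any inverse power of $N$. Markov's inequality and a union bound over $i$ prove (17).

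For (18), fix $S$. Since $E_zu_S=\alpha\xi^i_S$, we must evaluate the average over $i$ of $X_i=E_z[(u+\rho v)_S-u_S]$. Write $X_i=\bar X_i+\tilde X_i$, where $\bar X_i$ is the mean over $\xi^i$. Let a superscript $(l)$ denote deletion of the summand indexed by $l$ from $v$. By (19) and Hölder's inequality, $\|\tilde X_i\|_2\le C\epsilon$ and $\|\tilde X_i-\tilde X_i^{(l)}\|_2\le C\epsilon/\sqrt q$. Both $\tilde X_i$ and $\tilde X_i^{(l)}$ have zero mean over $\xi^i$, and the latter does not depend on $\xi^l$. For $i\ne l$, therefore,

$$E\tilde X_i\tilde X_l=E\big(\tilde X_i-\tilde X_i^{(l)}\big)\big(\tilde X_l-\tilde X_l^{(i)}\big)\le C\epsilon^2/q.$$

It follows that $q^{-1}\sum_i\tilde X_i$ has mean square $O(\epsilon^2/q)$.

Next, expand $\bar X_i$ in powers of $v$, and let $E'$ denote the mean over $\xi^i$ and $z$. By orthogonality and (16), the linear term vanishes if $|S|<k$ and equals $\lambda\Gamma(m_S-\xi^i_S/q)$ if $|S|=k$. In the latter case, its average over $i$ is $\lambda\Gamma(1-1/q)m_S$. Each remaining term is a constant multiple of

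$$G=E'\Big[u_{S\setminus T}\prod_{j\in T}v_j\Big],\qquad T\subset S,\quad|T|\ge2.$$

Reversing one coordinate $j\in S$ in $z$ and in all the stimuli reverses $u_j$ and $v_j$ and leaves their other components unchanged. Hence $EG=0$, and the Efron-Stein inequality [13] gives $EG^2\le\sum_{l\ne i}E(G-G^{(l)})^2$.

Expand $G-G^{(l)}$ using $v=v^{(l)}+v^l$. By (19), the terms with at least two factors from $v^l$ have $L^2$ norm $O(\epsilon^2/q)$. The others have the form $E'[g\,v^l_j]$, where $g$ does not depend on $\xi^l$. Moreover, $\|g\|_2\le C\epsilon$, because $g$ contains a factor from $v^{(l)}$. The monomials in $u^{[j]}$ are orthogonal and have bounded norms, so Bessel's inequality yields

$$E\big(E'[g\,v^l_j]\big)^2=\Big(\frac{\lambda\rho}q\Big)^2E\sum_{|S'|=k,\ S'\ni j}\big(E'[g\,u^{[j]}_{S'\setminus j}]\big)^2\le\frac{C\epsilon^2}{q^2}.$$

We conclude that $EG^2=O(\epsilon^2/q)$. Summing over the $O(N^k)$ sets $S$ gives a total mean square error of $O(\epsilon^2L)$. Dropping the factor $1-1/q$ adds $O(L/q^2)$, and inserting $\lambda\Gamma m_S$ for $|S|<k$ adds $O(\epsilon^2)$. This proves (18), and with it the main result.

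The three regimes have simple interpretations. In regime I, performance is limited by crosstalk among the selected stimuli. The number of weights $D$ takes the place of $N$ in the bounds of Ref. [2], and the noise variance is amplified to $\sigma_k^2$. In regime II, crosstalk is negligible, and the unit handles all $q$ stimuli with the exponents that a linear perceptron achieves for one. Throughout the range $0<\beta<1$ studied in Ref. [2], pairwise interactions already raise the logarithms of both capacities from order $N/q$ to order $N$, and no higher fixed order improves their leading terms. In regime III, noise can lower the response by pointing away from a second selected stimulus. As a result, $A(b)$ vanishes at $\sigma b=1/\sqrt2$ rather than at $\sigma b=1$.

The restriction to products of distinct inputs matters. A unit with access to $|u|^2$ could detect noisy repetitions from their extra variance alone, without learning the selected stimuli. Our upper bounds in regimes I and III also use both $a>0$ and $b>0$, through (14), so they do not cover the noiseless problem. We have not determined the optimal trade-off at the crossover values $\beta=k$, $\beta=k-1$, and, for odd $k$, $\beta=k-2$.

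---

[1] J. Perez-Orive, O. Mazor, G. C. Turner, S. Cassenaer, R. I. Wilson, and G. Laurent, Science **297**, 359 (2002).

[2] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008). The factor printed as $1-\kappa^2$ in their Eq. (4) is $(1-\kappa)^2$ in their derivation.

[3] B. W. Mel and C. Koch, in *Advances in Neural Information Processing Systems 2* (1990); P. Poirazi and B. W. Mel, Neuron **29**, 779 (2001).

[4] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[5] T. Misiakiewicz and G. G. Wen, arXiv:2608.10184.

[6] A. N. Gorban and I. Y. Tyukin, arXiv:1703.01203; B. Grechuk, A. N. Gorban, and I. Y. Tyukin, arXiv:2010.05241.

[7] P. Baldi and S. S. Venkatesh, Phys. Rev. Lett. **58**, 913 (1987); L. F. Abbott and Y. Arian, Phys. Rev. A **36**, 5091 (1987); C. M. Newman, Neural Netw. **1**, 223 (1988); D. Krotov and J. J. Hopfield, in *Advances in Neural Information Processing Systems 29* (2016).

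[8] R. Bogacz, M. W. Brown, and C. Giraud-Carrier, J. Comput. Neurosci. **10**, 5 (2001); A. Greve, D. C. Sterratt, D. I. Donaldson, D. J. Willshaw, and M. C. W. van Rossum, Biol. Cybern. **100**, 11 (2009).

[9] V. Gripon, M. Löwe, and F. Vermet, Appl. Sci. **8**, 1676 (2018).

[10] V. H. de la Peña and E. Giné, *Decoupling* (Springer, New York, 1999), Sec. 3.2; S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, Cambridge, 1997), Chaps. 5 and 6.

[11] A. Eskenazis and P. Ivanisvili, J. Approx. Theory **253**, 105377 (2020).

[12] S. V. Nagaev, Ann. Probab. **7**, 745 (1979).

[13] B. Efron and C. Stein, Ann. Stat. **9**, 586 (1981); S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013), Sec. 3.1.
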